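# Quantum advantage in zero-error coding with bounded look-ahead side information is undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alice and Bob observe correlated i.i.d. sources $X$ and $Y$ and share no entanglement. Alice encodes a block of symbols into one classical or quantum message, from which Bob must compute every $f(X_i,Y_i)$ with zero error. We study this problem when Bob has to output the $i$-th value after seeing his side information only up to time $i+\ell$.

For $\ell=0$ we determine the optimal quantum rates for a class of problems that includes all of source coding with side information. The fixed length rate is the logarithm of the projective rank of the complement of the confusion graph. The variable length rate is a quantum version of Körner's graph entropy.

Our main result holds for every fixed finite $\ell$ and every $L\ge1$, already for $f(x,y)=x$. No algorithm can distinguish sources whose quantum and classical fixed length rates are equal from sources for which the quantum rate is lower by at least $L$ bits per symbol. For unlimited look-ahead we prove a weaker statement: it is undecidable whether the total excess of the optimal quantum code over the clique bound tends to zero. Computability of the rate in that case remains open.

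## I. Introduction

In function computation with side information, Alice sends a message about $X$ to Bob, who holds $Y$ and wants $f(X,Y)$. Meng and Ramamoorthy [1] asked when a quantum message lowers the zero-error rate. They expressed the quantum rate as a limit of orthogonal ranks, and their examples show that a single-instance advantage may or may not survive block coding.

Two questions remain behind these examples. First, where classical rates have single-letter formulas, namely the fractional chromatic number and Körner's entropy, what are the quantum formulas? Second, is there a criterion that tells us whether a given source has a quantum advantage?

We address both for decoders that read the side information as it arrives, with bounded look-ahead. The model of [1] is the limit of unbounded look-ahead. The mechanism behind our results is that the encoding of later symbols can stand in for shared entanglement. Block codes can therefore use quantum strategies of arbitrarily large dimension at no cost in rate.

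### A. Problem Formulation: Classical and quantum settings

A *source* consists of finite alphabets $\mathcal X,\mathcal Y$, a p.m.f. $p_{XY}$ with $p_X(x)>0$ for all $x$, and a function $f$. The pairs $(X_i,Y_i)$ are i.i.d. Inputs to algorithms have rational probabilities. Logarithms are to base two.

**Definition 1.** Symbols $x,x'$ are *compatible* if $p_{XY}(x,y)p_{XY}(x',y)>0$ for some $y$. They are adjacent in the *confusion graph* $G$, written $x\sim x'$, if some such $y$ has $f(x,y)\ne f(x',y)$. A source is a *C1 source* if all distinct compatible symbols are adjacent.

In the terminology of [1], a C1 source is one whose non-edges are all due to condition C1. Every source with $f(x,y)=x$ is C1.

Let $G$ be a graph without isolated vertices and let $p_X$ be a positive distribution on its vertices. Take $Y$ to be a uniformly random edge at $X$, and $f(x,y)=x$. This source has confusion graph $G$, and we call it the *edge source* of $G$.

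**Definition 2.** In an $m$-instance *code with look-ahead* $\ell\in\{0,1,\dots,\infty\}$, Alice sees $\mathbf x\in\mathcal X^m$ and sends a state $\rho_{\mathbf x}$. For $i=1,\dots,m$ in turn, Bob measures, outputs $z_i$, and keeps the post-measurement state. His $i$-th measurement may depend on earlier outcomes and on $y_j$ for $j\le\min(i+\ell,m)$. Whenever $(\mathbf x,\mathbf y)$ has positive probability, we require $z_i=f(x_i,y_i)$ for all $i$ with certainty. The code is *classical* if every $\rho_{\mathbf x}$ is a standard basis state.

We call the case $\ell=0$ *causal*.

*1) Fixed length codes.* A code in dimension $N$ has rate $\frac1m\log N$. The infima over classical and quantum codes of all lengths are $R_{\rm FLC}(\ell)$ and $R_{\rm quantum}(\ell)$. The fixed length rates of [1] are those with $\ell=\infty$.

*2) Variable length codes.* Following [11], label an orthonormal basis by the words of a binary prefix-free code, and let $\Lambda$ be the observable giving the word length. The rate is $\frac1m\operatorname{Tr}(\bar\rho\Lambda)$, where $\bar\rho$ is the average transmitted state. The length is never measured. The infima over causal classical and quantum codes are $R_{\rm VLC}(0)$ and $R_{\rm QVLC}(0)$.

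### B. Related work

Witsenhausen [2] introduced confusion graphs for source coding. Alon and Orlitsky [3] related variable length codes to Körner's entropy [4]. The look-ahead model is due to Weissman and El Gamal [5], who studied classical lossy coding.

The projective rank was introduced by Mančinska and Roberson [6]. Its multiplicativity is proved in [7], and Haviv [8] relates orthogonal representations of lexicographic products to subspace representations. The graph theory in our Theorem 1 is close to these works, and what we add there is the coding interpretation.

Our quantum graph entropy is the fixed-distribution form of the parameter $C_{\min}$ of Duan and Winter [9], recently studied by Mghirbi and Douglas [10]. The code achieving it is a quantum form of bits-back coding [12].

Undecidability enters through $\mathrm{MIP}^*=\mathrm{RE}$ [13]. It is known for one-shot problems with shared entanglement, such as quantum coloring [14] and a restricted form of zero-error channel coding [15]. In those problems the shared state has unbounded dimension. Here there is no shared state, and each block length is a decidable problem. Removing entanglement from a single-instance protocol can be exponentially expensive [16], so those results do not transfer directly. Xiao [17] recently proved by different methods that quantum channel capacity is uncomputable. Our problems have classical data and a noiseless channel.

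### C. Contributions and Organization

1. We determine the causal quantum rates of every C1 source (Theorems 1 and 2, and Table I).
2. For every finite look-ahead, we show that the existence of a fixed length quantum advantage is undecidable (Theorem 3). The quantum rate cannot be approximated within any constant, and the block length needed to beat the classical rate has no computable bound (Corollary 1).
3. For unlimited look-ahead, we show that vanishing excess over the clique bound is undecidable (Theorem 4).

**Table I. Causal rates of C1 sources**

| | Classical | Quantum |
|---|---|---|
| Fixed length | $\log\chi_f(G)$ | $\log\bar\xi_f(G)$ |
| Variable length | $H_\kappa(G,X)$ | $H_q(G,X)$ |
| Computable | Yes | No |

The main difficulty in Theorem 3 is to make the two rates *exactly* equal in the negative case. We do this with a rank inequality for odd cycles and a Hedetniemi-type bound for the projective rank.

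Section II contains preliminaries, and Section III describes the $m$-instance confusion graph. Sections IV and V treat fixed and variable length rates. Section VI proves the undecidability results, and Section VII concludes.

## II. Preliminaries

We write $\omega,\chi,\chi_f$ for the clique, chromatic and fractional chromatic numbers. We use four graph products. Distinct vertices $(x,u)$ and $(x',u')$ are adjacent

- in $G\boxtimes F$ if each coordinate pair is equal or adjacent;
- in $G\lor F$ if $x\sim x'$ or $u\sim u'$;
- in $G\times F$ if $x\sim x'$ and $u\sim u'$;
- in $G[F]$ if $x\sim x'$, or if $x=x'$ and $u\sim u'$.

In the lexicographic power $G^{[m]}=G[G^{[m-1]}]$, two words are adjacent when their first differing symbols are adjacent.

**Definition 3.** A *representation* of $G$ is a family of subspaces $W_x\subseteq\mathbb C^d$ with $W_x\perp W_{x'}$ whenever $x\sim x'$. It is a *$d/r$-representation* if every $W_x$ has dimension $r\ge1$. Let $\bar\xi(G)$ be the least $d$ with a $d/1$-representation, and let $\bar\xi_f(G)$ be the infimum of $d/r$.

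In the notation of [1], these are the orthogonal rank $\xi(\overline G)$ and the projective rank $\xi_f(\overline G)$.

Restricting to coordinate subspaces gives $\chi(G)$ and $\chi_f(G)$. Sums, intersections, orthogonal differences and tensor products of coordinate subspaces are again coordinate subspaces. An argument using only these operations therefore also proves its classical version.

**Proposition 1.** We have $\omega(G)\le\bar\xi_f(G)\le\chi_f(G)$. Moreover, the following statements and their classical versions hold.

(a) Every representation satisfies $\dim\sum_xW_x\ge\bar\xi_f(G)\min_x\dim W_x$.

(b) A $d/r$-representation of $G$ gives a $d^j/r^j$-representation of $G^{[j]}$, and $\bar\xi_f(G^{[j]})=\bar\xi_f(G)^j$.

*Proof.* The first inequalities are immediate. For (a), shrink all $W_x$ to the same dimension and work inside their sum. Tensor products give the upper bound in (b). For the lower bound, associate with each prefix the sum of the subspaces of all words extending it. The one-symbol extensions of a prefix form a representation of $G$, so (a) applies $j$ times. ∎

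We write $S$ for von Neumann entropy. For states $\rho_x$ on a system $B$,
$$I(X;B)=S\Big(\sum_xp_X(x)\rho_x\Big)-\sum_xp_X(x)S(\rho_x).$$
We use standard entropy inequalities [18], including Pinsker's inequality $D(\rho\|\sigma)\ge\frac12\|\rho-\sigma\|_1^2$. We also use the Powers–Størmer inequality $\|\sqrt T-\sqrt{T'}\|_2^2\le\|T-T'\|_1$ for $T,T'\succeq0$ [19].

A two-player game has disjoint finite question sets $Q_1,Q_2$, a finite answer set, a distribution on $Q_1\times Q_2$, and an acceptance rule. We call $(q,a),(q',b)$ a *losing pair* if $(q,q')$ is asked with positive probability and the answers $(a,b)$ are rejected.

**Theorem A** ([13, Section 12]). An algorithm maps each Turing machine $M$ to a game with the following properties.

(a) If $M$ halts, then for some $r$ there are projective measurements $\{E^q_a\}_a$ on $\mathbb C^r$, one for each $q\in Q_1\cup Q_2$, with $E^q_aE^{q'}_b=0$ for every losing pair.

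(b) If $M$ does not halt, every finite-dimensional entangled strategy loses with probability at least $1/2$.

In [13], part (a) takes the form of a perfect projective strategy on a state $\psi$, with $(E\otimes I)\psi=(I\otimes E)\psi$ for every projector $E$ of either player. The support of the reduced state is then invariant under all these projectors. For a losing pair, $(EE'\otimes I)\psi=(E\otimes E')\psi=0$. Restricting to the support gives the form above.

## III. Structure of the confusion graph with look-ahead

**Definition 4.** Words $\mathbf x,\mathbf x'\in\mathcal X^m$ are adjacent in $G^{(m)}_\ell$ if there is an $i$ such that $x_i\sim x_i'$, and $x_j,x_j'$ are compatible for all $j\le\min(i+\ell,m)$.

**Lemma 1.** States $\rho_{\mathbf x}$ admit a zero-error decoder with look-ahead $\ell$ if and only if they are orthogonal on the edges of $G^{(m)}_\ell$. The optimal quantum and classical dimensions are therefore $\bar\xi(G_\ell^{(m)})$ and $\chi(G_\ell^{(m)})$.

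*Proof.* Suppose $i$ witnesses an edge $\mathbf x\mathbf x'$. Choose $y_j$, for $j\le\min(i+\ell,m)$, possible with both words and with $f(x_i,y_i)\ne f(x_i',y_i)$. On this side information, Bob's first $i$ steps form one measurement that perfectly distinguishes $\rho_{\mathbf x}$ from $\rho_{\mathbf x'}$. The states are thus orthogonal.

Conversely, assume orthogonality on edges. At step $i$, let $W_z$ be spanned by the supports of those $\rho_{\mathbf x}$ for which $\mathbf x$ is possible with the side information seen so far and $f(x_i,y_i)=z$. These subspaces are mutually orthogonal. Bob measures the projectors onto them. The received state is supported in the correct one, so he obtains the right value and leaves the state unchanged.

Finally, a mixed state can be replaced by any unit vector in its support. ∎

**Proposition 2.**

(a) $G^{[m]}\subseteq G_0^{(m)}\subseteq G^{\lor m}$. For a C1 source, $G_0^{(m)}=G^{[m]}$.

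(b) $G_\ell^{(m)}=G^{(m)}_\infty$ when $m\le\ell+1$. For a C1 source, this graph is $G^{\boxtimes m}$.

(c) $R_{\rm quantum}(\ell)=\lim_m\frac1m\log\bar\xi(G^{(m)}_\ell)$, and it decreases to $R_{\rm quantum}(\infty)$ as $\ell\to\infty$. The same holds for $R_{\rm FLC}$ with $\chi$.

*Proof.* Parts (a) and (b) follow from the definition, since for a C1 source compatible means equal or adjacent. A tensor product of codes is a code, so Fekete's lemma gives the limit in (c). Increasing $\ell$ removes edges. By (b),
$$R_{\rm quantum}(\infty)\le R_{\rm quantum}(\ell)\le\tfrac1{\ell+1}\log\bar\xi(G_\infty^{(\ell+1)}),$$
and the right side tends to the left side. ∎

## IV. Fixed length rates and projective rank

**Lemma 2.** For every source whose confusion graph has a clique of size $k$, and every finite $\ell$,
$$R_{\rm quantum}(\ell)\ge\frac{\log(\bar\xi_f(G)\,k^\ell)}{\ell+1},\qquad R_{\rm FLC}(\ell)\ge\frac{\log(\chi_f(G)\,k^\ell)}{\ell+1}.$$

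*Proof.* Let $C$ be the clique, and take a code with vectors $v_{\mathbf x}\in\mathbb C^N$. For a prefix $\mathbf a$ of length $j\le m-\ell$, put
$$W(\mathbf a)=\operatorname{span}\{v_{\mathbf x}:\mathbf x\in\{\mathbf a\}\times C^\ell\times\mathcal X^{m-j-\ell}\}.$$
Let $D_j\ge1$ be the least dimension of these spaces.

Suppose $j+2\ell+1\le m$. For $\mathbf c\in C^\ell$ and $x\in\mathcal X$ we have $W(\mathbf a\mathbf cx)\subseteq W(\mathbf a)$. Take $(\mathbf c,x)\ne(\mathbf c',x')$ with $x,x'$ equal or adjacent. Words in the two spanning sets are compatible through position $j+2\ell+1$, and they have adjacent symbols at some position at most $j+\ell+1$. Hence $W(\mathbf a\mathbf cx)\perp W(\mathbf a\mathbf c'x')$.

The spaces $\bigoplus_{\mathbf c}W(\mathbf a\mathbf cx)$ thus form a representation of $G$ inside $W(\mathbf a)$. Proposition 1(a) gives $D_j\ge\bar\xi_f(G)k^\ell D_{j+\ell+1}$. Consequently
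$$N\ge\big(\bar\xi_f(G)k^\ell\big)^{\lfloor(m-\ell)/(\ell+1)\rfloor}.$$
Let $m\to\infty$. For a classical code, all these spaces are coordinate subspaces. ∎

**Lemma 3** (cf. [8]). If $G$ has a $d/r$-representation, then $\bar\xi(G[F])\le d\lceil\bar\xi(F)/r\rceil$ for every graph $F$.

*Proof.* Let $W_x$ be the given subspaces, and let $v_u\in\mathbb C^N$ represent $F$ with $N=\bar\xi(F)$. Choose isometries $V_x:\mathbb C^N\to W_x\otimes\mathbb C^{\lceil N/r\rceil}$, and assign $V_xv_u$ to $(x,u)$. Adjacent $x,x'$ give orthogonal ranges. For $x=x'$, inner products are preserved. ∎

**Theorem 1.** For every source,
$$R_{\rm FLC}(0)=\log\chi_f(G)\qquad\text{and}\qquad R_{\rm quantum}(0)\ge\log\bar\xi_f(G).$$
For a C1 source, $R_{\rm quantum}(0)=\log\bar\xi_f(G)$.

*Proof.* The lower bounds are Lemma 2. The classical upper bound follows from Proposition 2(a) and $\chi(G^{\lor m})^{1/m}\to\chi_f(G)$ [20, Section 3.4].

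For a C1 source, take a $d/r$-representation, and put $\kappa=d/r\ge1$ and $N_m=\bar\xi(G^{[m]})$, with $N_0=1$. Lemma 3 gives $N_{m+1}\le\kappa N_m+d$. By induction, $N_m\le\kappa^m(1+md)$. The rate is therefore at most $\log(d/r)$. ∎

The next example, in which Lemma 2 is tight, is used in Section VI.

**Example 1.** Fix $\ell\ge0$ and $s\ge1$, and put
$$\nu=2^{\ell+1}+1,\qquad H=C_\nu\boxtimes K_s,\qquad k=2s,\qquad t=\frac{k\nu}{\nu-1}.\tag{1}$$
The graph $H$ has a clique of size $k$, and
$$\chi(H^{\boxtimes(\ell+1)})\le\nu s^{\ell+1}=tk^\ell.\tag{2}$$
To see this, color $((x_i,j_i))_{i=0}^\ell$ by $(\sum_i2^ix_i\bmod\nu,\ j_0,\dots,j_\ell)$, as in the linear packings of [21]. For nonzero $e\in\{0,\pm1\}^{\ell+1}$, the integer $\sum_i2^ie_i$ is nonzero and smaller than $\nu$ in absolute value. So the coloring is proper. For $\ell=s=1$ it is the familiar five-coloring of the square of the pentagon.

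## V. Variable length rates and graph entropies

Körner's entropy $H_\kappa(G,X)$ is the minimum of $I(X;Z)$ over random independent sets $Z$ containing $X$.

**Definition 5.** The *quantum graph entropy* $H_q(G,X)$ is the infimum of $I(X;B)$ over finite-dimensional states $\rho_x$ that are orthogonal on the edges of $G$.

Taking the normalized projectors of a $d/r$-representation shows that
$$H_q(G,X)\le\log\bar\xi_f(G).\tag{3}$$

**Lemma 4.** If states $\rho_{\mathbf x}$ are orthogonal on the edges of $G^{[m]}$, then $I(\mathbf X;B)\ge mH_q(G,X)$. If they are classical, then $I(\mathbf X;B)\ge mH_\kappa(G,X)$.

*Proof.* Write $I(\mathbf X;B)=\sum_iI(X_i;B\mid X_1,\dots,X_{i-1})$. Fix the prefix and average over the symbols after position $i$. The resulting states, indexed by $x_i$, are orthogonal on the edges of $G$, and $X_i$ still has law $p_X$. Each term is thus at least $H_q(G,X)$.

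In the classical case, the values of $x_i$ consistent with the prefix and the message form an independent set containing $X_i$. Data processing bounds each term below by $H_\kappa(G,X)$. ∎

**Theorem 2.** For every source,
$$R_{\rm VLC}(0)=H_\kappa(G,X)\qquad\text{and}\qquad R_{\rm QVLC}(0)\ge H_q(G,X).$$
For a C1 source, $R_{\rm QVLC}(0)=H_q(G,X)$.

*Proof.* The least expected length for given states lies between $S(\bar\rho)$ and $S(\bar\rho)+1$ [11]. Since codes can be tensored, each rate is the infimum of $S(\bar\rho)/m$ over the corresponding codes. The lower bounds follow from $S(\bar\rho)\ge I(\mathbf X;B)$ and Lemma 4. The classical upper bound is achieved by colorings of $G^{\lor m}$ [3, Theorem 5].

Now let the source be C1, and write $R=R_{\rm QVLC}(0)$. Fix states $\rho_x$ that are orthogonal on edges. We may assume their average $\rho$ is invertible. Put $c=\sum_xp_X(x)S(\rho_x)$. We must show that $R+c\le S(\rho)$. This is clear if $R=0$ or $c=0$, so assume both are positive and fix $0<\delta<c/2$.

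*Inner code.* Take a code whose entropy per symbol is below $R+\delta/2$, and tensor copies of it to obtain lengths $n\to\infty$. The states $\sigma_{\mathbf x'}$ act on $\mathbb C^N$ with $\log N=O(n)$. Let $g_1,\dots,g_N$ be an eigenbasis of their average. By the law of large numbers, some index set $T$ with $|T|\le2^{n(R+\delta)}$ carries eigenvalue weight $1-o(1)$.

*Outer block.* Put $m=\lceil n(R+\delta)/(c-2\delta)\rceil$. For $\mathbf x\in\mathcal X^m$, let $e_{\mathbf x,\mathbf j}$ be the product eigenvectors of $\bigotimes_i\rho_{x_i}$ with eigenvalues $\lambda_{\mathbf x}(\mathbf j)>0$. Call $\mathbf j$ *typical* if
$$\lambda_{\mathbf x}(\mathbf j)\le2^{-m(c-\delta)}\quad\text{and}\quad-\langle e_{\mathbf x,\mathbf j}|\log\rho^{\otimes m}|e_{\mathbf x,\mathbf j}\rangle\le m(S(\rho)+\delta).$$
Under the law $p(\mathbf x)\lambda_{\mathbf x}(\mathbf j)$, these conditions concern sums of $m$ i.i.d. variables with means $c$ and $S(\rho)$.

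Call $\mathbf x$ *good* if its typical indices have total weight at least $1/2$. Then $\mathbf X$ is good with probability $1-o(1)$. For large $n$, a good word has at least $\frac122^{m(c-\delta)}\ge|T|$ typical indices.

*Nesting.* Define isometries
$$V_{\mathbf x}:\mathbb C^N\to\operatorname{supp}\Big(\bigotimes_i\rho_{x_i}\Big)\otimes\mathbb C^{N+1}$$
as follows. If $\mathbf x$ is good, map the $g_u$ with $u\in T$ to distinct vectors $e_{\mathbf x,\mathbf j}\otimes|0\rangle$ with $\mathbf j$ typical. In all other cases, map $g_u$ to $e_{\mathbf x}\otimes|u\rangle$, where $e_{\mathbf x}$ is a fixed unit vector in the support. As in Lemma 3, the states $V_{\mathbf x}\sigma_{\mathbf x'}V_{\mathbf x}^\dagger$ are orthogonal on the edges of $G^{[m+n]}$. They therefore form a causal code.

Its average state $\tau$ is a mixture of the vectors $V_{\mathbf x}g_u$, and the first case has weight $1-o(1)$. Let $\eta=\frac12|0\rangle\langle0|+\frac1{2N}\sum_{u=1}^N|u\rangle\langle u|$. Nonnegativity of relative entropy gives
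$$(m+n)R\le S(\tau)\le-\operatorname{Tr}\tau\log(\rho^{\otimes m}\otimes\eta)\le m(S(\rho)+\delta)+o(m).$$
Here we used that each vector in the other cases contributes at most $m\|\log\rho\|+\log2N=O(m)$. Dividing by $m$ and letting $n\to\infty$ gives
$$R+\frac{R(c-2\delta)}{R+\delta}\le S(\rho)+\delta.$$
Let $\delta\to0$. ∎

**Remark 1.** For C1 sources, $H_q(G,X)$ is also the optimal rate of causal *fixed* length quantum codes with vanishing error probability. The Appendix gives the proof.

**Remark 2.** Classically, $\max_{p_X}H_\kappa(G,X)=\log\chi_f(G)$ [22], so variable length gives no gain on the worst distribution. This fails for quantum codes. We have $H_q(G,X)\le C_{\min}(\overline G)$ for every $p_X$, and [10, Theorem D] gives a graph with $C_{\min}(\overline G)<\log\bar\xi_f(G)$.

## VI. Undecidability of quantum advantage

### A. From games to confusion graphs

The usual graph of a game has one vertex for each question and answer [23]. It does not suffice here, because a perfect strategy may have projectors of unequal or zero rank. We pad the projectors so that all their ranks agree.

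**Lemma 5.** Given a Turing machine $M$ and an integer $L\ge1$, one can compute a graph $G$ without isolated vertices, a clique of even size $k$, and a positive rational distribution $p_X$ such that the following hold.

(a) If $M$ halts, then $G$ has a $kr/r$-representation for some $r$.

(b) If $M$ does not halt, then $H_q(G,X)\ge\log k+L$, and hence $\bar\xi_f(G)\ge2^Lk$.

*Proof.* Take the game of Theorem A, with questions $Q=Q_1\cup Q_2$ and answers $\mathbb Z_n$. Adding an unused question and an always rejected answer if necessary, assume $|Q|$ is odd and $n$ is even.

The vertices are $o$, the $w_{q,j}$ for $q\in Q$ and $j\in\mathbb Z_n\setminus\{0\}$, and the $v_{q,a}$ for $q\in Q$ and $a\in\mathbb Z_n$. Make each of the sets
$$C_o=\{o\}\cup\{w_{q,j}\}_{q,j},\qquad C_q=\{v_{q,a}\}_a\cup\{w_{q',j}:q'\ne q\}$$
a clique. Each has even size $k=1+|Q|(n-1)$. Also join $v_{q,a}$ to $v_{q',b}$ for every losing pair. To draw $X$, choose $J$ uniformly from $Q\cup\{o\}$ and then $X$ uniformly from $C_J$.

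*Halting case.* Work in $\mathbb C^{C_o}\otimes\mathbb C^r$. Give $u\in C_o$ the subspace $|u\rangle\otimes\mathbb C^r$, and give $v_{q,a}$ the subspace
$$\big(|o\rangle\otimes\operatorname{ran}E^q_a\big)\oplus\bigoplus_{j\ne0}\big(|w_{q,j}\rangle\otimes\operatorname{ran}E^q_{a+j}\big).$$
Its dimension is $\sum_j\operatorname{rank}E^q_{a+j}=r$. Orthogonality within each clique is immediate. Subspaces of $v$-vertices for different questions share only the block $|o\rangle$, where losing pairs are orthogonal by Theorem A.

*Non-halting case.* Let states $\rho(x)$ be orthogonal on edges, and let $\sigma_J$ be their average over $C_J$. Since each $C_J$ is a clique,
$$I(X;B)=I(J;B)+I(X;B\mid J)=I(J;B)+\log k.\tag{4}$$
Put
$$T_q=\sum_a\rho(v_{q,a}),\qquad T_q'=\rho(o)+\sum_{j\ne0}\rho(w_{q,j}),\qquad\eta=\max_q\|T_q-T_q'\|_1.$$
Note that $T_q-T_q'=k(\sigma_q-\sigma_o)$.

We construct a strategy that loses with probability at most $3\eta$. Let $\Pi_{q,a}$ project onto the support of $\rho(v_{q,a})$, and let $\Pi_q=\sum_a\Pi_{q,a}$. The players share $\sum_i\sqrt{\rho(o)}|i\rangle\otimes|i\rangle$. On question $q$, the first player measures the $\Pi_{q,a}$ together with $I-\Pi_q$. The second player uses the transposed projectors for his question. On the extra outcome, a player answers arbitrarily.

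Each player obtains the extra outcome with probability
$$\operatorname{Tr}\rho(o)(I-\Pi_q)\le\operatorname{Tr}(T'_q-T_q)(I-\Pi_q)\le\eta.$$
A losing pair $(q,a),(q',b)$ occurs with probability $\|\Pi_{q,a}\sqrt{\rho(o)}\,\Pi_{q',b}\|_2^2$. The summands of $T_q$ are mutually orthogonal, as are those of $T_q'$. Moreover, $v_{q',b}$ is adjacent to $v_{q,a}$ and to every $w_{q,j}$. Hence
$$\Pi_{q,a}\sqrt{T_q}\,\Pi_{q',b}=0,\qquad\sqrt{T'_q}\,\Pi_{q',b}=\sqrt{\rho(o)}\,\Pi_{q',b}.$$
For fixed questions, the losing pairs therefore have total probability at most
$$\sum_{a,b}\big\|\Pi_{q,a}\big(\sqrt{T'_q}-\sqrt{T_q}\big)\Pi_{q',b}\big\|_2^2\le\big\|\sqrt{T'_q}-\sqrt{T_q}\big\|_2^2\le\eta.$$

Theorem A now gives $\eta\ge1/6$. So some $\sigma_J$ is at trace norm distance at least $1/(12k)$ from the overall average state. Since $|Q|+1\le k$, Pinsker's inequality gives $I(J;B)\ge1/(288k^3)$. By (4),
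$$H_q(G,X)\ge\log k+\frac1{288k^3}.$$

Finally, replace $(G,p_X,k)$ by $(G^{[j]},p_X^{\otimes j},k^j)$ with $j=288k^3L$. Proposition 1(b) preserves (a). Lemma 4 and (3) give (b). ∎

### B. Forcing equality of the two rates

A large quantum rate may still be smaller than the classical rate. To force equality, we take a product with the graph $H$ of Example 1.

For subspaces, write $\dim(U\mid W)=\dim(U+W)-\dim W$. This quantity is nonincreasing in $W$ and obeys the chain rule. It therefore satisfies the triangle inequality
$$\dim(U\mid W)\le\dim(U\mid U')+\dim(U'\mid W).$$

**Lemma 6.** Let $H$ and $t$ be as in (1). For arbitrary subspaces $(P_y)_{y\in V(H)}$, put $M_y=\sum_{y'\sim y}P_{y'}$. Then
$$\sum_y\dim(M_y\mid P_y)\ge(t-1)\sum_y\dim(P_y\mid M_y).$$

*Proof.* First let $s=1$, so that $y\in\mathbb Z_\nu$ and $M_y=P_{y-1}+P_{y+1}$. Then
$$\sum_y\dim(M_y\mid P_y)-\sum_y\dim(P_y\mid M_y)=\sum_y(\dim M_y-\dim P_y)=\sum_y\dim(P_{y+2}\mid P_y).$$
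One reaches $y$ from $y+1$ in $(\nu-1)/2$ steps of size two. The triangle inequality gives
$$\sum_y\dim(P_y\mid M_y)\le\sum_y\dim(P_y\mid P_{y+1})\le\frac{\nu-1}2\sum_y\dim(P_{y+2}\mid P_y).$$
Together these prove the claim, with constant $1+\frac2{\nu-1}=\frac{\nu+1}{\nu-1}$.

For general $s$, write $y=(i,j)$ and put
$$Y_i=\sum_jP_{ij},\quad Z_i=Y_{i-1}+Y_{i+1},\quad\beta_{ij}=\dim(P_{ij}\mid M_{ij}),\quad\beta=\sum_{i,j}\beta_{ij}.$$
The chain rule gives
$$\dim(Y_i\mid Z_i)\ge\sum_j\beta_{ij},\qquad\dim(Y_i\mid P_{ij})\ge\sum_{j'\ne j}\beta_{ij'},$$
and also $\dim(M_{ij}\mid P_{ij})=\dim(Y_i\mid P_{ij})+\dim(Z_i\mid Y_i)$. Sum over $i,j$ and apply the case $s=1$ to the $Y_i$. The sum is at least
$$(s-1)\beta+s\,\frac{\nu+1}{\nu-1}\,\beta=(t-1)\beta.\qquad∎$$

**Lemma 7.** Let $H$ and $t$ be as in (1). For every graph $G$,
$$\bar\xi_f(G\times H)\ge\min\{\bar\xi_f(G),t\},\qquad\chi_f(G\times H)\ge\min\{\chi_f(G),t\}.$$

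The second inequality is a case of Zhu's fractional Hedetniemi theorem [24], whose splitting of an independent set motivates the proof below. The analogous general statement for the quantum chromatic number is false [25].

*Proof.* Take a $d/r$-representation $(P_{x,y})$ of $G\times H$ with $\lambda:=tr/d>1$. It suffices to show that $\bar\xi_f(G)\le d/r$.

Put $M_{x,y}=\sum_{y'\sim y}P_{x,y'}$ and $h=|V(H)|$. In $\mathbb C^{hd}=\bigoplus_y\mathbb C^d$, define
$$A_x=\bigoplus_y(P_{x,y}\cap M_{x,y}),\qquad U_x=\bigoplus_y(P_{x,y}+M_{x,y}),\qquad B_x=U_x\ominus A_x.$$
If $x\sim x'$, then $P_{x,y}\perp M_{x',y}$ and $M_{x,y}\perp P_{x',y}$. Hence
$$A_x\perp U_{x'}.\tag{5}$$
We also have
$$\dim U_x=hr+\sum_y\dim(M_{x,y}\mid P_{x,y}),\qquad\dim A_x=hr-\sum_y\dim(P_{x,y}\mid M_{x,y}).$$
Lemma 6 gives $\dim U_x+(t-1)\dim A_x\ge thr$. With $a_x=\dim A_x/(hd)$ and $b_x=\dim B_x/(hd)$, this reads
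$$ta_x+b_x\ge\lambda.\tag{6}$$
Since $a_x+b_x\le1$, it follows that $b_x<1$.

Given any representation $(W_x)$ of $G$ in a space $\mathcal K$, put
$$W_x'=(A_x\otimes\mathcal K)\oplus(B_x\otimes W_x)\subseteq\mathbb C^{hd}\otimes\mathcal K.$$
By (5), this is again a representation of $G$. It changes the relative dimension $\theta_x=\dim W_x/\dim\mathcal K$ to $a_x+b_x\theta_x$. Start from $W_x=0$ in $\mathcal K=\mathbb C$ and iterate. By (6),
$$\theta_x\longrightarrow\frac{a_x}{1-b_x}\ge\frac{\lambda-b_x}{t(1-b_x)}\ge\frac\lambda t=\frac rd.$$
Proposition 1(a) gives $\bar\xi_f(G)\le d/r$. All operations preserve coordinate subspaces, which proves the classical statement as well. ∎

### C. Finite look-ahead

**Theorem 3.** Fix integers $\ell\ge0$ and $L\ge1$. No algorithm, given a source with $f(x,y)=x$ that is promised to satisfy one of the following, decides which one holds.

(i) $R_{\rm quantum}(\ell)=R_{\rm FLC}(\ell)$.

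(ii) $R_{\rm quantum}(\ell)\le R_{\rm FLC}(\ell)-L$.

*Proof.* We show that such an algorithm would decide whether a machine $M$ halts. Apply Lemma 5 with gap $1$ to obtain $G$ and $k=2s$. Define $H$ and $t$ by (1), so that $k<t\le3k/2$.

Compute $\chi_f(G)$ by linear programming. If $\chi_f(G)<t$, then $\bar\xi_f(G)<2k$, so $M$ halts. We may therefore assume $\chi_f(G)\ge t$.

Put $F=G\times H$. Pairing a $k$-clique of $G$ with a $k$-clique of $H$ gives a $k$-clique of $F$. Lemma 7 gives $\chi_f(F)\ge t$. Projecting to $H$ and using (2) gives $\chi(F^{\boxtimes(\ell+1)})\le tk^\ell$.

Choose $j$ with $\frac j{\ell+1}\log(t/k)\ge L$. Consider the edge source of $\Gamma=F^{[j]}$, with uniform $p_X$, and set
$$R^*=\frac j{\ell+1}\log(tk^\ell).$$

*The classical rate is $R^*$.* The graph $\Gamma$ has a clique of size $k^j$, and $\chi_f(\Gamma)\ge t^j$. Lemma 2 gives $R_{\rm FLC}(\ell)\ge R^*$.

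For the reverse inequality, view $\ell+1$ symbols of $\Gamma$ as the columns of an array with $j$ rows. Color each row by a coloring of $F^{\boxtimes(\ell+1)}$. Suppose two arrays are adjacent in $\Gamma^{\boxtimes(\ell+1)}$, and consider the first row in which they differ. Every differing entry in that row is the first difference in its column, so it is an edge of $F$. The two rows are thus adjacent and receive different colors. This uses at most $(tk^\ell)^j$ colors, and Proposition 2(b) gives $R_{\rm FLC}(\ell)\le R^*$.

*If $M$ does not halt, (i) holds.* Here $\bar\xi_f(G)\ge2k>t$. Lemma 7 and Proposition 1(b) give $\bar\xi_f(\Gamma)\ge t^j$. By Lemma 2, $R_{\rm quantum}(\ell)\ge R^*$, so the rates are equal.

*If $M$ halts, (ii) holds.* The representation of $G$ pulls back to $F$, so $\bar\xi_f(\Gamma)\le k^j$. By Theorem 1,
$$R_{\rm quantum}(\ell)\le R_{\rm quantum}(0)\le j\log k\le R^*-L.\qquad∎$$

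**Corollary 1.** Fix a finite $\ell$, and consider sources with $f(x,y)=x$.

(a) No algorithm approximates $R_{\rm quantum}(\ell)$ within a fixed additive constant. The same holds for $R_{\rm QVLC}(0)$.

(b) For every computable function $g$ and every $L\ge1$, some source has $R_{\rm quantum}(\ell)\le R_{\rm FLC}(\ell)-L$, although no fixed length quantum code with look-ahead $\ell$ and $m\le g(|\mathcal X|)$ has rate below $R_{\rm FLC}(\ell)$. For $\ell=0$, the source can be chosen so that the optimal quantum and classical dimensions agree at all these lengths.

*Proof.* In the proof of Theorem 3, the quantum rate is either the known number $R^*$ or at most $R^*-L$, and $L$ is arbitrary. This proves the first claim in (a). The second follows from Theorem 2, Lemma 5 and (3).

For (b), the orthogonal rank of a given graph is computable, since the first-order theory of the reals is decidable. In the proof of Theorem 3, some quantum code has rate below $R^*$ exactly when $M$ halts. If such a code always existed at a length at most $g(|\mathcal X|)$, a finite search would decide halting. For $\ell=0$, the classical rate $R^*$ is attained at length one, and hence at every length. ∎

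### D. Unlimited look-ahead

For a C1 source with $\ell=\infty$, define the excess over the clique bound by
$$\Delta_m(G)=\log\bar\xi(G^{\boxtimes m})-m\log\omega(G)\ge0.$$
This counts qubits per block, not per symbol.

**Theorem 4.** Fix an integer $L\ge1$. No algorithm distinguishes graphs with $\Delta_m\to0$ from graphs with $\Delta_m\ge L$ for all $m$.

*Proof.* Given $M$, take $G$ and $k$ from Lemma 5. If $\omega(G)>k$, then $M$ does not halt. Otherwise put $F=G\boxtimes K_2$, so that $\omega(F)=2k$.

Suppose $M$ halts. The graph $F^{\boxtimes m}\cong G^{\boxtimes m}\boxtimes K_{2^m}$ is a spanning subgraph of $G^{[m]}[K_{2^m}]$. Represent $K_{2^m}$ in dimension $r\lceil2^m/r\rceil$, and apply Lemma 3 $m$ times with the $kr/r$-representation. This gives dimension at most $k^m(2^m+r)$. Hence
$$\Delta_m(F)\le\log(1+r2^{-m})\to0.$$

Suppose $M$ does not halt, and fix a $2k$-clique $C$ of $F$. Given any code, let $W_x$ be spanned by the vectors of the words in $(\{x\}\times V(K_2))\times C^{m-1}$. These spaces have dimension $2(2k)^{m-1}$ and represent $G$. By Proposition 1(a), the code has dimension at least $2^L(2k)^m$. ∎

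## VII. Conclusions and Future Work

For causal decoding of C1 sources, the projective rank and the quantum graph entropy play the roles of the fractional chromatic number and Körner's entropy. Both formulas are single-letter, but they range over an unbounded dimension and cannot be evaluated by an algorithm. For every finite look-ahead, even the existence of a fixed length quantum advantage is undecidable.

We have not settled whether $R_{\rm quantum}(\infty)$, the rate studied in [1], is computable. It is the limit of the rates in Theorem 3, but the gap supplied by Lemma 2 decays like $1/(\ell+1)$. The causal quantum rates of sources that are not C1 also remain open, since Theorems 1 and 2 give only lower bounds for them.

## Appendix: Proof of Remark 1

*Achievability.* By Theorem 2, some zero-error code has entropy per symbol arbitrarily close to $H_q(G,X)$. Tensor many copies of it and project onto the typical subspace of the average state. By the gentle measurement lemma [18], the original causal decoder has vanishing error probability.

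*Converse.* We first show that nearly orthogonal states can be made exactly orthogonal. Suppose $\|\sqrt{\rho_x}\sqrt{\rho_{x'}}\|_1\le\phi$ on every edge $e=xx'$. Using the singular value decomposition, write
$$\sqrt{\rho_x}\sqrt{\rho_{x'}}=-C_{e,x}^\dagger C_{e,x'},\qquad\|C_{e,x}\|_2^2,\ \|C_{e,x'}\|_2^2\le\phi.$$
Put $C_{e,x}=0$ for $x\notin e$. Let $Z_x$ be the block column consisting of $\sqrt{\rho_x}$ followed by all the $C_{e,x}$. Then $Z_x^\dagger Z_{x'}=0$ on edges.

The states $Z_xZ_x^\dagger/\|Z_x\|_2^2$ are therefore orthogonal on edges. They lie within $O(\sqrt{|\mathcal X|\phi})$ of $\rho_x\oplus0$ in trace norm. The Alicki–Fannes–Winter bound for $H(X\mid B)$ [18] does not involve $\dim B$. So the original states satisfy
$$I(X;B)\ge H_q(G,X)-o(1)\quad\text{as }\phi\to0,\tag{7}$$
uniformly in the dimension.

Now take a causal code of dimension $N$ with error probability $\epsilon$. Fix $i$ and a prefix of length $i-1$, and let $\rho_x$ be the average message given this prefix and $X_i=x$. Given the prefix, the earlier side information is independent of the message and of $(X_i,Y_i)$. Bob's first $i$ steps thus define a measurement on the message for each value of $y_i$.

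With probability at least $1-\sqrt\epsilon$ over the prefix, the conditional error probability at step $i$ is at most $\sqrt\epsilon$. For such a prefix, adjacent states are distinguished with errors at most $\sqrt\epsilon/p_{\min}$, where $p_{\min}$ is the least positive entry of $p_{XY}$. Monotonicity of fidelity then allows $\phi=2(\sqrt\epsilon/p_{\min})^{1/2}$. By (7) and the chain rule,
$$\log N\ge I(\mathbf X;B)\ge m\big(H_q(G,X)-o(1)\big)\quad\text{as }\epsilon\to0.\qquad∎$$
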